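\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Limits of Index Policies for Beam Scheduling in Millimeter Wave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the beam scheduling model of Nalavade, Tomar and Kasbekar, in which a base station serves $K$ queues with $B$ beams and gives each queue at most one beam per slot. Their policy ranks the users by a Whittle index. We ask how well any ranking by per-user functions of queue length can perform when buffers are infinite and holding costs are linear. With one beam, such a ranking is optimal. For every $B\ge2$, we prove three lower bounds. First, there are instances on which every index policy, even one designed for the instance, costs $\Omega(K-B)$ times the optimum. Second, every rule that computes a user's index from that user's own parameters, as Whittle's method does, has an unbounded approximation ratio already for $K=B+1$. These two results use loads close to capacity and widely differing users. Third, suppose that holding costs are equal, and that $B$ and a small load margin are fixed. Then the best worst-case ratio of index policies that treat identical users alike is $\Theta(\min\{K,\kappa\})$, where $\kappa$ bounds the ratio of the channel success probabilities. Longest-Queue-First attains this order.
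\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{millimeter} wave (mmWave) base station reaches its users through narrow beams. Each beam occupies a radio frequency chain, and a cell usually has fewer chains than users. The base station must therefore decide, slot by slot, whose packets will wait. The best decision may depend on all the queue lengths jointly, so simpler rules are used. The most common kind is the \emph{index policy}: each user receives a score that depends on its own queue length, and the best scores win the beams.

Nalavade, Tomar and Kasbekar \cite{ntk} formulated this problem for $K$ users and $B$ beams as a restless bandit and derived scores by the method of Whittle \cite{whittle}. In their simulations, the resulting policy does better than Longest-Queue-First (LQF) and Max-Weight Scheduling (MWS), which are also index policies. They give no bound on its distance from the optimum. One might hope to prove such a bound, or to obtain one by refining the index formula or learning the indices for the cell at hand. The case $B=1$ supports this hope: for linear holding costs, the $c\mu$ index is exactly optimal \cite{bvw}.

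In this paper, we show that no choice of indices gives a constant-factor guarantee once there is a second beam. We work with infinite buffers and linear holding costs, and prove the following for every $B\ge2$.
\begin{enumerate}
\item For every $K\ge B+3$, there is an instance on which \emph{every} index policy costs at least $(K-B-2)/10^4$ times the optimum (Theorem~\ref{thm:all}). The indices may be non-monotone, may differ between identical users, and may be computed from the whole instance with unlimited effort. With a different constant, the bound also holds for the quadratic costs used in \cite{ntk} (Corollary~\ref{cor:power}).
\item If each user's index is computed without the other users' parameters, then the approximation ratio is unbounded for $K=B+1$ (Theorem~\ref{thm:local}). Three users and two beams suffice.
\item Fix $B$ and a load margin of at most $0.03/(B-1)$, and let all holding costs be equal. Among index policies that treat identical users alike, the best worst-case ratio is $\Theta(\min\{K,\kappa\})$, where $\kappa$ bounds the ratio of the channel success probabilities (Theorem~\ref{thm:sym}). LQF attains this order. Thus, in this setting, the Whittle index can improve the worst-case guarantee of LQF by at most a constant factor.
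\end{enumerate}
The instances in the first two results have loads close to capacity, and their weights and success probabilities are widely spread. We have not optimized the constants.

The obstruction comes from the restriction to one beam per user. A heavily loaded user needs a beam almost all the time, so it must outrank most other users. An urgent packet that borrows its beam then outranks those users too, and shuts them out. An unrestricted scheduler can lend that one beam without disturbing anyone else.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model. Sections~\ref{sec:drift} and~\ref{sec:struct} develop the tools. Sections~\ref{sec:all}, \ref{sec:local} and~\ref{sec:sym} prove the three results, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
We begin with guarantees for index policies; see \cite{review} for a survey. In \cite{bvw}, the $c\mu$ rule was shown to be optimal for one server with geometric service times and linear costs. In \cite{gn}, its optimality gap in the multiclass $M/M/m$ queue was bounded uniformly in the arrival rates. In that queue, one class may occupy several servers at once. Asymptotic optimality of index policies was established in \cite{ww,verloop} under a global attractor condition, with a fixed set of arm types and a growing population. Our user types are not held fixed, so these results do not conflict with ours.

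For one server and observed ON/OFF channels, serving the longest connected queue minimizes delay in symmetric systems \cite{te}. In \cite{neely}, its delay was bounded independently of the number of users in asymmetric systems too. That paper also gave a multi-rate example in which a few residual packets per user force a linear backlog under \emph{every} policy. Residual packets also drive Theorems~\ref{thm:all} and~\ref{thm:sym}, but in our instances an optimal policy avoids them.

We now turn to negative results. Examples in which no index policy is exactly optimal appear in \cite{yxt} for deadline scheduling and in \cite{abl} for service recommendation. In \cite{gms,ghosh}, the Whittle policy itself was shown to be arbitrarily poor on certain machine replenishment and finite-state bandit instances. These examples do not rule out a constant-factor guarantee for some other index.

The closest results concern non-preemptive stochastic scheduling of a batch of jobs on parallel machines. In \cite{efmm}, it was shown that no index computed from a job's own distribution gives a constant factor. Theorem~\ref{thm:local} uses the idea from that work of placing the same types in different instances. In \cite{hwang}, every job order fixed in advance was shown to lose a factor logarithmic in the number of jobs. Both results rely on non-preemption and on processing times of high variance. Here service is preemptive and geometric, and the ranking may change with the queue lengths in every slot. To our knowledge, no unbounded gap for the whole class of index policies was previously known for parallel queues with linear costs.

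Our tools are quadratic drift bounds and stationary test functions, as in \cite{neely,es}, together with an elementary form of the averaging principle for separated time scales (see, e.g., \cite{hk}).

\section{System Model And Problem Formulation}\label{sec:model}
We use the model of \cite{ntk}. There are $K$ users and $B<K$ beams. The queue of user $i$ has an infinite buffer, is empty in slot $0$, and evolves as
\begin{equation}\label{eq:dyn}
X^i_{n+1}=X^i_n-S^i_nU^i_n+A^i_n .
\end{equation}
The arrivals $A^i_n$ and channel states $S^i_n$ are independent Bernoulli variables with means $a_i,d_i\in(0,1)$. We set $U^i_n=1$, and say that $i$ is \emph{served}, if its queue is non-empty and it has a beam. Otherwise $U^i_n=0$. A policy chooses the $U^i_n$ from the past, possibly at random, subject to $\sum_iU^i_n\le B$. It does not see the current channel states.

The holding cost is $H_i(x)=q_ix$ with weight $q_i>0$, and serving user $i$ costs $P_i>0$. For a process $Y$, write $\av{Y}=\frac1T\sum_{n=0}^{T-1}\E Y_n$. Bounds on $\av{\cdot}$ below hold for every horizon $T$. The cost of a policy $\pi$ and the optimal cost are
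\[
J(\pi)=\limsup_{T\to\infty}\av{\sum_i\bigl(q_iX^i+P_iU^i\bigr)},\qquad J^*=\inf_\pi J(\pi).
\]
The \emph{load} of user $i$ is $\rho_i=a_i/d_i$, and we specify a user by $(\rho_i,d_i,q_i)$. All our instances satisfy $\rho_i<1$, $\sum_i\rho_i<B$ and $0<J^*<\infty$. In all our constructions $P_i=1/B$, so the beam cost is at most $1$ per slot.

An \emph{index policy} is given by arbitrary functions $I_1,\dots,I_K$ from the positive integers to a totally ordered set. In each slot, the non-empty users are listed in increasing order of $I_i(X^i_n)$, with ties ordered uniformly at random. The first $B$ are served, or all of them if there are fewer. We put $I_i(0)=\infty$, a value above all others. Breaking ties in a fixed order is a special case, obtained by appending the user's label to its index.

An index policy is \emph{symmetric} if users with the same parameters have the same index function. A \emph{local rule} assigns an index policy to every instance in such a way that $I_i$ depends only on $K$, $B$, $i$ and $(a_i,d_i,q_i,P_i)$.

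\begin{remark}
LQF, MWS and the $c\mu$ rule are local and symmetric. So is the Whittle policy, whether the single-user problem is discounted or truncated, and whether or not the indices are interpolated. It ranks empty queues last in our instances, because the $P_i$ are equal and a beam has no effect on an empty queue.
\end{remark}

\begin{remark}
The policies that we use to bound $J^*$ may leave a beam idle while a packet waits. Forbidding this does not change $J^*$. Run such a policy on a simulated copy of the queues, with the same arrivals. Serve every really non-empty user that the copy serves, sharing its channel outcome with the copy, and give the spare beams to other non-empty users. The real queues never exceed the simulated ones, and the long-run beam cost is unchanged by Lemma~\ref{lem:stat} below.
\end{remark}

\section{Drift And Balance Relations}\label{sec:drift}
The first lemma supplies our upper bounds on cost.

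\begin{lemma}\label{lem:drift}
Let $\alpha\in[0,1]^K$ and $W=\sum_i\alpha_iX^i/d_i$. Suppose that $\sum_i\alpha_i\rho_i\le b$, and that a policy satisfies $\sum_i\alpha_iU^i_n\le b$ in every slot. Then
\begin{equation}\label{eq:drift}
\av{W\sum_i\alpha_i(U^i-\rho_i)}\le(1+b)\sum_i\frac{\alpha_i\rho_i}{d_i}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given the past and $U_n$, the increment of $W$ has mean $\mu_n=\sum_i\alpha_i(\rho_i-U^i_n)$ and variance at most $\sum_i\alpha_i(\rho_i+U^i_n)/d_i$. Also, $\mu_n^2\le b\sum_i\alpha_i(\rho_i+U_n^i)$. Hence
\[
\E[W_{n+1}^2-W_n^2]\le2\E[W_n\mu_n]+(1+b)\sum_i\alpha_i(\rho_i+\E U^i_n)/d_i .
\]
Sum over $n<T$ and use $W_0=0$. Finally, $\av{U^i}\le\rho_i$, since $0\le\E X^i_T=Td_i(\rho_i-\av{U^i})$.
\end{IEEEproof}

We record two special cases. For every policy and every user,
\begin{equation}\label{eq:single}
\av{X^i(U^i-\rho_i)}\le2\rho_i .
\end{equation}
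Next, say that a set $\Gamma$ of users \emph{owns a beam} if exactly one member is served whenever some member is non-empty. If such a set has total load $\sigma<1$, then
\begin{equation}\label{eq:own}
\av{\sum_{i\in\Gamma}\frac{X^i}{d_i}}\le\frac{2}{1-\sigma}\sum_{i\in\Gamma}\frac{\rho_i}{d_i}.
\end{equation}
When one beam serves a list of users by static priority, every initial segment of the list owns a beam.

\begin{lemma}\label{lem:stat}
If $J(\pi)<\infty$, then $\av{U^i}\to\rho_i$ for all $i$. If, in addition, $\pi$ is an index policy, then its queue length chain has a stationary distribution under which
\[
\sum_iq_i\E X^i\le J(\pi),\qquad\Pr(U^i=1)=\rho_i .
\]
\end{lemma}
\begin{IEEEproof}
The sequence $\E X^i_n$ starts at zero and changes by at most one per slot. Thus $(\E X^i_T)^2/2\le\sum_{n\le T}\E X^i_n=O(T)$. It follows that $\E X^i_T/T\to0$, which gives the first claim.

The averages of the laws of $X_0,\dots,X_{T-1}$ have bounded means, so they are tight. Any limit point is stationary, and it satisfies the cost bound by Fatou's lemma. Taking stationary expectations in \eqref{eq:dyn} gives $\Pr(U^i=1)=\rho_i$.
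\end{IEEEproof}

From now on, probabilities and expectations for an index policy, other than those in $\av{\cdot}$, refer to this stationary chain.

\begin{lemma}\label{lem:avg}
Let the event $\cE$ depend only on the queue lengths of a set $\Lambda$ of users. Let $\varphi\ge0$ be an integrable function of the other queue lengths, and put $r=\sum_{j\in\Lambda}(a_j+d_j)$. Then
\[
\bigl|\E[\one_{\cE}(X_0)(\varphi(X_1)-\varphi(X_0))]\bigr|\le r\,\E\varphi .
\]
\end{lemma}
\begin{IEEEproof}
By stationarity, the expectation equals $\E[(\one_{\cE}(X_0)-\one_{\cE}(X_1))\varphi(X_1)]$. The indicators differ only if $A^j_0=1$ or $S^j_0=1$ for some $j\in\Lambda$. This event has probability at most $r$ and is independent of $\varphi(X_1)$.
\end{IEEEproof}

\section{Structural Properties of Index Policies}\label{sec:struct}
The instances of Sections~\ref{sec:all} and~\ref{sec:local} have a common form, which depends on a small parameter $\eta>0$. There are $B-2$ \emph{padding users} with $(\rho,d,q)=(1-\eta,\,1/2,\,\eta/B)$. If each has its own beam, their total holding cost is at most $2$ by \eqref{eq:own}. The rest are \emph{core users}. Their loads and weights do not depend on $\eta$, and $d_i=\eta^{k_i}$ for positive integers $k_i$. Core user $j$ is \emph{slower} than core user $i$ if $k_j>k_i$.

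Fix $R$, and consider any index policy with $J(\pi)\le R$. The constants in $O(\eta)$ may depend on $K$, $R$ and the core loads and weights. They never depend on $\eta$ or on the policy. Hence one sufficiently small $\eta$ works for all such policies.

\begin{lemma}\label{lem:core}
Let $i$ be a core user, and let $\cE$ depend only on the queue lengths of core users slower than $i$. The sure event is allowed. Then, for all $x\ge0$,
\begin{align}
\Pr(\cE,\,U^i=1)&=\rho_i\Pr(\cE)+O(\eta),\label{eq:flow}\\
\Pr(\cE,\,X^i=x+1,\,U^i=1)&=\rho_i\Pr(\cE,\,X^i=x)+O(\eta).\label{eq:cut}
\end{align}
Moreover, outside an event of probability $O(\eta)$, the served core users are the first two core users in the list, or all listed core users if there are fewer.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:avg} with $\Lambda$ the set of slower core users, so that $r\le2K\eta d_i$. For $\varphi=X^i$, the conditional mean increment is $d_i(\rho_i-U^i)$, and $\E\varphi\le R/q_i$. This gives \eqref{eq:flow}. For $\varphi=\one\{X^i>x\}$, the conditional mean increment is
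\[
a_i(1-d_iU^i)\one\{X^i=x\}-d_i(1-a_i)U^i\one\{X^i=x+1\}.
\]
Dividing by $d_i$ and using $a_i\le d_i\le\eta$ gives \eqref{eq:cut}. By Lemma~\ref{lem:stat}, all padding users are served with probability at least $1-B\eta$. In that case, exactly two beams remain for the core.
\end{IEEEproof}

The next lemma limits the traffic that can rank ahead of a heavily loaded user. The reason is that a faster user must keep receiving service while that traffic is present, so the heavily loaded user loses its beam.

\begin{lemma}\label{lem:key}
Suppose that the core contains a user $f$ of load $9/10$, a non-empty set $G$ of users slower than $f$, and a user $h$ of load $1-\eps$ that is slower than all of $G$. For $i\in G$, let $\cE_i=\{I_i(1)\le I_h(X^h)\}$. Then
\[
\sum_{i\in G}\rho_i\bigl(\Pr(\cE_i)-\E X^i\bigr)\le\tfrac54\min\{2,|G|\}\,\eps+O(\eta).
\]
\end{lemma}
\begin{IEEEproof}
Let $\cE=\bigcup_{i\in G}(\cE_i\cap\{X^i=1\})$. Let $\cF$ be the event that $\cE$ holds and either $h$ is not served or some member of $G$ is served. Consider a state in $\cE_i\cap\{X^i=1\}$. Either $h$ is empty, or $i$ precedes $h$ with probability at least $1/2$. If $i$ precedes $h$ and $h$ is served, then $i$ is served. Hence $\Pr(\cF)\ge\Pr(\cE)/2$.

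If $\cF$ holds and both $f$ and $h$ are served, then three core users are served. This has probability $O(\eta)$. Using \eqref{eq:flow} for $f$, we obtain
\begin{align*}
\eps=\Pr(U^h=0)&\ge\Pr(\cF)-\Pr(\cE,\,U^f=0)-O(\eta)\\
&=\Pr(\cF)-\tfrac1{10}\Pr(\cE)-O(\eta)\ \ge\ \tfrac45\Pr(\cF)-O(\eta).
\end{align*}
On the other hand, \eqref{eq:cut} with $x=0$ gives
\[
\sum_{i\in G}\rho_i\Pr(\cE_i,\,X^i=0)=\sum_{i\in G}\Pr(\cE_i,\,X^i=1,\,U^i=1)+O(\eta)\le\min\{2,|G|\}\Pr(\cF)+O(\eta).
\]
Since $\Pr(\cE_i,\,X^i=0)\ge\Pr(\cE_i)-\E X^i$, the two bounds prove the lemma.
\end{IEEEproof}

\section{Lower Bound for All Index Policies}\label{sec:all}
Let $B\ge2$ and $N=K-B-2\ge1$, and put
\[
\eps=\frac1{1000N},\qquad\ell=20\eps=\frac1{50N}.
\]
The core consists of four users $f,g,m,h$ and a group $G$ of $N$ identical users:
\[
\begin{array}{c|ccccc}
 & f & i\in G & g & m & h\\ \hline
\rho & 9/10 & \ell/N & 1/10-2\ell & \eps/2 & 1-\eps\\
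d & \eta & \eta^2 & \eta^3 & \eta^4 & \eta^5\\
q & 1 & 1/\ell & \ell & 1/\eps & \eps
\end{array}
\]
User $h$ needs nearly a whole beam, and $f$ and $g$ together need nearly all of another. The packets of $m$ are rare and expensive, and should be sent on the beam of $h$. An index policy must rank $h$ ahead of much of $G$. If it ranks $m$ or $g$ ahead of $h$, those users of $G$ are shut out. If it does not, $m$ receives only the small capacity left by $f$ and $g$.

\begin{lemma}\label{lem:opt}
For small $\eta$, this instance has $J^*\le52$.
\end{lemma}
\begin{IEEEproof}
Give each padding user a beam. Let one further beam serve $f$, the users of $G$, and $g$, in this order of priority. Let the last beam serve $m$ and then $h$. These two lists have loads $1-\ell$ and $1-\eps/2$. Applying \eqref{eq:own} to their initial segments, and using $\ell\le0.02$, we get
\begin{gather*}
\av{X^f}\le18,\qquad\av{\sum_{i\in G}X^i}\le25\ell+O(\eta),\qquad\av{X^g}\le\frac{0.2}{\ell}+O(\eta),\\
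\av{X^m}\le1.1\eps,\qquad\av{X^h}\le4/\eps .
\end{gather*}
With the padding and beam costs, the total is at most $51.3+O(\eta)$.
\end{IEEEproof}

\begin{lemma}\label{lem:index}
For small $\eta$, every index policy has cost at least $N/161$ on this instance.
\end{lemma}
\begin{IEEEproof}
Let $J$ be the cost. We may assume $J\le N$, and we apply Section~\ref{sec:struct} with $R=N$. By Lemma~\ref{lem:stat},
\begin{equation}\label{eq:budget}
\sum_{i\in G}\E X^i\le\ell J,\qquad\E X^m\le\eps J .
\end{equation}
Let $\cQ$ be the set of $x\ge1$ such that $I_h(x)<I_i(1)$ for at least $N/2$ users $i\in G$. Define $\cE_i$ as in Lemma~\ref{lem:key}.

\emph{Step 1: $h$ often ranks ahead of half of $G$.} When $X^h\notin\cQ$, at least $N/2$ of the events $\cE_i$ occur. Lemma~\ref{lem:key} and \eqref{eq:budget} give
\[
\frac{\ell}{N}\Bigl(\frac N2\Pr(X^h\notin\cQ)-\ell N\Bigr)\le\frac52\eps+O(\eta).
\]
Thus $\Pr(X^h\notin\cQ)\le\frac14+2\ell+O(\eta)$, and for small $\eta$,
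\begin{equation}\label{eq:half}
\Pr(X^h\in\cQ)\ge1/2 .
\end{equation}

\emph{Step 2: ranking $g$ or $m$ ahead of $h$ is then expensive.} Let
\[
\cD=\bigl\{X^h\in\cQ,\ \min\{I_g(X^g),I_m(X^m)\}\le I_h(X^h)\bigr\}.
\]
Fix $i\in G$. The event $\cD\setminus\cE_i$ depends only on users slower than $i$. On this event, if $X^i=1$, then $h$ and at least one of $g,m$ are non-empty and have strictly smaller indices than $i$. Therefore $\Pr(\cD\setminus\cE_i,\,X^i=1,\,U^i=1)=O(\eta)$.

By \eqref{eq:cut}, it follows that $\Pr(\cD\setminus\cE_i,\,X^i=0)=O(\eta)$, so $\E X^i\ge\Pr(\cD\setminus\cE_i)-O(\eta)$. On $\cD$, at least $N/2$ of the events $\cE_i$ fail. Summing over $i$ and using \eqref{eq:budget}, we get
\begin{equation}\label{eq:D}
\Pr(\cD)\le2\ell J/N+O(\eta).
\end{equation}

\emph{Step 3: otherwise $m$ is served slowly.} Let $\cM=\{X^h\in\cQ,\,X^m\ge1\}$. On $\cM\setminus\cD$, if $g$ or $m$ is served, then so is $h$. Hence, outside an event of probability $O(\eta)$, the sum $U^f+U^g+U^m$ is at most $1$ on $\cM\setminus\cD$ and at most $2$ on $\cD$. It follows that
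\[
\E[(U^f+U^g+U^m)\one_{\cM}]\le\Pr(\cM)+\Pr(\cD)+O(\eta).
\]
By \eqref{eq:flow} for $f$ and $g$,
\[
\E[(U^f+U^g)\one_{\cM}]=(1-2\ell)\Pr(\cM)+O(\eta).
\]
By \eqref{eq:flow} for $m$ and by \eqref{eq:half},
\[
\E[U^m\one_{\cM}]=\Pr(X^h\in\cQ,\,U^m=1)\ge\eps/4-O(\eta).
\]
Combining these with $\Pr(\cM)\le\eps J$ and \eqref{eq:D} yields
\[
\frac\eps4\le2\ell\eps J+\frac{2\ell J}{N}+O(\eta)=40.04\,\frac{\eps J}{N}+O(\eta).
\]
So $J\ge N/160.16-O(\eta)$, which is at least $N/161$ for small $\eta$.
\end{IEEEproof}

\begin{theorem}\label{thm:all}
For all $B\ge2$ and $K\ge B+3$, there is an instance with linear holding costs on which every index policy $\pi$ satisfies
\[
J(\pi)\ge\frac{K-B-2}{10^4}\,J^* .
\]
\end{theorem}
\begin{IEEEproof}
Combine Lemmas~\ref{lem:opt} and~\ref{lem:index}, and note that $52\cdot161<10^4$.
\end{IEEEproof}

The gap thus holds against a very simple policy, which ties each user to one beam and uses static priorities on each beam. It also extends to power costs.

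\begin{corollary}\label{cor:power}
For every integer $p\ge1$, Theorem~\ref{thm:all} holds for the holding costs $H_i(x)=q_ix^p$, with $10^4$ replaced by a constant that depends only on $p$.
\end{corollary}
\begin{IEEEproof}
Change the weights of $g$, $h$ and the padding users to $\ell^p$, $\eps^p$ and $\eta^p/B$. The proof of Lemma~\ref{lem:index} still applies, because $x\le x^p$ and these weights affect only the constants in $O(\eta)$. It remains to bound the cost of the policy in Lemma~\ref{lem:opt}. Below, $C$ denotes constants that depend only on $p$.

Let $\Gamma$ own a beam and have load $\sigma<1$. Put $d=\min_{\Gamma}d_i$, $Y=\sum_{\Gamma}X^id/d_i$ and $v=\sum_{\Gamma}\rho_id/d_i$. Rosenthal's inequality \cite{ros} states that independent non-negative variables satisfy $\E(\sum\xi_i)^j\le C_j(\sum\E\xi_i^j+(\sum\E\xi_i)^j)$, with $C_j$ depending only on $j$. Applying it to the arrivals shows that the increment $\Delta$ of $Y$ satisfies
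\[
\E\bigl[|\Delta|^j\mid X,U\bigr]\le Cd\sum_{i\in\Gamma}(\rho_i+U^i)\frac d{d_i},\qquad2\le j\le p+1 .
\]
The last sum is at most $2$, and its time average is at most $2v$. When $Y>0$, the conditional mean of $\Delta$ is $-d(1-\sigma)$. For $2\le k\le p$, Taylor's formula gives
\[
(Y+\Delta)^{k+1}\le Y^{k+1}+(k+1)Y^k\Delta+C\bigl(Y^{k-1}\Delta^2+|\Delta|^{k+1}\bigr).
\]
Summing over time yields $(1-\sigma)\av{Y^k}\le C(\av{Y^{k-1}}+v)$. Induction from \eqref{eq:own} gives $\av{Y^p}\le Cv/(1-\sigma)^p$. Applied to the sets used in Lemma~\ref{lem:opt}, this bounds the total cost by $C+O(\eta)$.
\end{IEEEproof}

\section{Lower Bound for Local Rules}\label{sec:local}
Whittle's method treats each user in isolation. We now show that this restriction rules out any guarantee in terms of $K$ and $B$ alone. For $0<\eps\le1/100$, consider four types of core user:
\[
\begin{array}{c|cccc}
 & f & u & h_1 & h_2\\ \hline
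\rho & 9/10 & 3\eps/2 & 1-\eps & 1-\eps\\
d & \eta & \eta^2 & \eta^3 & \eta^4\\
q & 1 & 1/\eps & \eps & \eps
\end{array}
\]
Let $\cN_1$, $\cN_2$ and $\cN_3$ be the instances with cores $\{f,u,h_1\}$, $\{f,u,h_2\}$ and $\{u,h_1,h_2\}$. Each has $K=B+1$ users. The users $h_1,h_2,u$ always carry the labels $1,2,3$, and $f$ takes whichever of these is free. A local rule therefore gives each of $h_1,h_2,u$ the same index function wherever it appears.

\begin{lemma}\label{lem:three}
For small $\eta$, each of the three instances has $J^*\le60$.
\end{lemma}
\begin{IEEEproof}
The padding and beam costs total at most $3$. In $\cN_j$, $j=1,2$, give one beam to $h_j$, and let the other serve $f$ and then $u$. By \eqref{eq:own}, the costs of $h_j$, $f$ and $u$ are at most $2$, $18$ and $36+O(\eta)$.

In $\cN_3$, give $h_1$ and $h_2$ one beam each. In every slot in which $u$ is non-empty, it takes one of these two beams, chosen by a fair coin. Then $\av{X^u}\le4\eps$ by \eqref{eq:own}. For $h\in\{h_1,h_2\}$, apply Lemma~\ref{lem:drift} with $W=X^h/d_h+X^u/(2d_u)$ and $b=3/2$. We have $\rho_h+\rho_u/2=1-\eps/4$. When $X^h\ge1$, the conditional mean of $U^h+U^u/2$ is $1$. When $X^h=0$, we have $W=X^u/(2d_u)$. Hence
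\[
\frac\eps4\av W\le\frac{5}{2d_h}+\frac{\av{X^u}}{2d_u}\le\frac3{d_h}.
\]
So $\av{X^h}\le12/\eps$, and the total cost is at most $31$.
\end{IEEEproof}

\begin{theorem}\label{thm:local}
Let $B\ge2$ and $K=B+1$. For every local rule, the supremum of $J(\pi)/J^*$ over instances with linear holding costs is infinite.
\end{theorem}
\begin{IEEEproof}
Fix an integer $R\ge1$, and define
\[
\psi(\alpha)=\frac{\alpha^2e^{-42R/\alpha}}{1000R},\qquad\beta=\psi(\psi(1)).
\]
Choose $\eps\le\beta/(100R)$ with $1/\eps$ an integer, and then choose $\eta$ small. Suppose that the rule costs at most $R$ on all three instances. We derive a contradiction. By Lemma~\ref{lem:three}, the ratio then exceeds $R/60$ on one of them.

Put $L=20R/\eps$. For $j=1,2$, let
\[
\cQ_j=\{1\le x\le L:\ I_{h_j}(x)<I_u(1)\}.
\]
In each instance that contains $h_j$, we have $\E X^{h_j}\le R/\eps=L/20$.

\emph{Step 1: the sets $\cQ_j$ are large.} Consider $\cN_j$. Lemma~\ref{lem:key} with $G=\{u\}$ gives $\Pr(\cE_u)\le\frac56+\eps R+O(\eta)$. By Markov's inequality,
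\[
\Pr(X^{h_j}\in\cQ_j)\ge\tfrac16-\tfrac1{100}-\tfrac1{20}-O(\eta)\ge\tfrac1{10}.
\]
Let $\nu(x)=\Pr(X^{h_j}=x)$. By \eqref{eq:cut}, $\nu(x+1)\ge(1-\eps)\nu(x)-O(\eta)$. Summing over $1/\eps$ consecutive states gives $1\ge(1-e^{-1})\nu(x)/\eps-O(\eta)$. Thus $\nu(x)\le2\eps$ for all $x$, and
\begin{equation}\label{eq:size}
|\cQ_j|\ge1/(20\eps).
\end{equation}

\emph{Step 2: in $\cN_3$, both sets are occupied at once.} Fix $j$, and let $\cF$ depend only on core users slower than $h_j$. Suppose that $\Pr(\cF)\ge\alpha$, where $\alpha\in\{1,\psi(1)\}$. We claim that
\begin{equation}\label{eq:psi}
\Pr(\cF,\,X^{h_j}\in\cQ_j)\ge\psi(\alpha).
\end{equation}
Now write $\nu(x)=\Pr(\cF,\,X^{h_j}=x)$. Outside an event of probability $O(\eta)$, a non-empty $h_j$ is unserved only if $u$ is served. So \eqref{eq:cut} for $h_j$ and \eqref{eq:flow} for $u$ give
\[
(1-\tfrac32\eps)\,\nu(x+1)-O(\eta)\le(1-\eps)\,\nu(x)\le\nu(x+1)+O(\eta).
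\]
Put $L'=\lceil L/\alpha\rceil\le21R/(\alpha\eps)$. Iterating, we get for all $x,y\in\{0,\dots,L'\}$ that
\[
\nu(y)\ge e^{-2\eps|x-y|}\nu(x)-O(\eta)\ge e^{-42R/\alpha}\nu(x)-O(\eta).
\]
By Markov's inequality, $\sum_{x\le L'}\nu(x)\ge\alpha/2$. Since $L'+1\le22R/(\alpha\eps)$, some $x\le L'$ has $\nu(x)\ge\alpha^2\eps/(44R)$. Summing over $y\in\cQ_j$ and using \eqref{eq:size} proves \eqref{eq:psi} for small $\eta$.

Apply \eqref{eq:psi} first with $j=2$ and the sure event, and then with $j=1$ and $\cF=\{X^{h_2}\in\cQ_2\}$. This shows that $\cD=\{X^{h_1}\in\cQ_1,\,X^{h_2}\in\cQ_2\}$ has probability at least $\beta$.

\emph{Step 3: $u$ is shut out.} On $\cD$, if $X^u=1$, then both $h_1$ and $h_2$ precede $u$. Hence $\Pr(\cD,\,X^u=1,\,U^u=1)=O(\eta)$, and \eqref{eq:cut} gives $\Pr(\cD,\,X^u=0)=O(\eta)$. The cost in $\cN_3$ is therefore at least $\beta/\eps-O(\eta)>R$, a contradiction.
\end{IEEEproof}

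\section{Tight Bound at a Fixed Load Margin}\label{sec:sym}
We now keep the load away from capacity and set all $q_i=1$. By Little's law, the holding cost is then proportional to the average packet delay. For $0<\delta<1$ and $\kappa\ge1$, let $\mathcal C(K,B,\delta,\kappa)$ be the class of such instances with
\[
\max_i\rho_i\le1-\delta,\qquad\sum_i\rho_i\le B-\delta,\qquad d_{\max}/d_{\min}\le\kappa .
\]

\begin{lemma}\label{lem:lqf}
On $\mathcal C(K,B,\delta,\kappa)$, LQF has cost at most $\min\{2K/\delta,\,2B^2\kappa/\delta^2\}\,J^*$.
\end{lemma}
\begin{IEEEproof}
The first bound follows from the standard max-weight argument (cf.\ \cite{neely}). Let $\sigma=\sum_i\rho_i$ and $X^{\max}=\max_iX^i$. LQF maximizes $\sum_iX^iu_i$ over $u\in[0,1]^K$ with $\sum_iu_i\le B$. Adding $\delta$ to the coordinate of $\rho$ that belongs to a longest queue gives a feasible $u$. Summing \eqref{eq:single} over $i$ therefore gives $\delta\av{X^{\max}}\le2\sigma$, so $\av{\sum_iX^i}\le2K\sigma/\delta$.

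Next, apply Lemma~\ref{lem:drift} with $W=\sum_iX^i/d_i$ and $b=B$. If a beam is idle, then at most $B-1$ queues are non-empty, and $W\le(B-1)X^{\max}/d_{\min}$. Hence
\[
\delta\av W\le\frac{(1+B)\sigma+B(B-1)\av{X^{\max}}}{d_{\min}}\le\frac{2B^2\sigma}{\delta\,d_{\min}}.
\]
Thus $\av{\sum_iX^i}\le d_{\max}\av W\le2B^2\kappa\sigma/\delta^2$.

By Lemma~\ref{lem:stat}, every policy of finite cost has beam cost $\sum_iP_i\rho_i$. Its holding cost is at least $\sigma$, since $X^i\ge U^i$. This proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:symlb}
For every $B\ge2$, there is $c_B>0$ with the following property. For all $K>B$, $\kappa\ge1$ and $\delta\le0.03/(B-1)$, some instance in $\mathcal C(K,B,\delta,\kappa)$ has $J(\pi)\ge c_B\min\{K,\kappa\}J^*$ for every symmetric index policy $\pi$.
\end{lemma}
\begin{IEEEproof}
Since $J(\pi)\ge J^*$, we may assume that $K$ and $\kappa$ exceed a constant depending on $B$. Put $\eps=1/(25(B-1))$, $\ell=1+\eps/4$ and $N=K-B+1$. Take $B-1$ \emph{slow} users with $\rho=1-\eps$ and $d=0.9/\kappa$, and $N$ \emph{fast} users with $\rho=\ell/N$ and $d=0.9$. The total load is at most $B-3\eps/4$, so the instance lies in the class. The arrival probability $a$ of a fast user lies in $[0.9/N,\,1/N]$.

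\emph{Step 1: $J^*$ is bounded.} In each slot, with probability $\eps/2$, offer two beams to the fast users and none to the slow users. Otherwise, offer one beam to the fast users and one to each slow user. The fast users' beams go to any non-empty fast queues. By \eqref{eq:single}, each slow user has $\av{X^i}\le4/\eps$.

For the fast users, we use a two-term Lyapunov function as in \cite{neely}. Let $Y$ be their total queue length. Add \eqref{eq:drift} for this group, with $b=2$ and multiplied by $0.9$, to the inequalities \eqref{eq:single} for its members. With sums over fast users, this gives
\[
\av{Y\sum_iU^i+\sum_iX^iU^i-\ell(1+1/N)Y}\le5\ell .
\]
The first two terms together have conditional mean at least $(1+\eps/2)Y$. Indeed, the first term alone achieves this if two or more fast queues are non-empty, and the sum is $2Y$ otherwise. For $N\ge8\ell/\eps$, we obtain $\av Y\le40\ell/\eps$. So $J^*$ is at most a constant depending on $B$.

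\emph{Step 2: the slow users often rank first.} Consider a symmetric index policy of finite cost. Let $I$ be the index function of the fast users, and let $Z$ be the number of non-empty fast queues. Since $J(\pi)\ge\E Z$, we may assume that $\E Z\le N/60$. Let $\cE$ be the event that every slow user has index less than $I(1)$; in particular, all are non-empty. For the set of slow users, the quantity $r$ of Lemma~\ref{lem:avg} is at most $2B/\kappa$.

Suppose that in some slot $\cE$ fails and $Z\le N/10$. Consider the event that the slow queues do not change and at least two empty fast queues receive a packet. Its conditional probability is at least
\[
(1-r)\Pr\bigl(\mathrm{Bin}(\lceil0.9N\rceil,\,0.9/N)\ge2\bigr).
\]
This tends to $1-1.81e^{-0.81}>0.19$ as $N,\kappa\to\infty$, so we may take it to be at least $0.18$.

On this event, in the next slot, either a slow user is empty, or the slow users and two of those fast users form a set of $B+1$ listed users. In the second case, a slow user attains the largest index in the set, so the last of the set is slow with probability at least $1/3$. In both cases, some slow user is unserved with probability at least $1/3$. By Lemma~\ref{lem:stat},
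\[
0.06\,\Pr(\cE^c,\,Z\le N/10)\le(B-1)\eps=0.04 .
\]
As $\Pr(Z>N/10)\le1/6$, we conclude that $\Pr(\cE)\ge1/6$.

\emph{Step 3: single packets accumulate.} On $\cE$, a fast user with one packet is served only if all $B-1$ slow users are served. So at most one such user is served. Only these services can decrease $Z$. Hence, on $\cE$, the conditional mean increment of $Z$ is at least
\[
a(N-Z)-0.9=0.9\,\eps/4-aZ .
\]
Lemma~\ref{lem:avg} with $\varphi=Z$ gives $(0.9\,\eps/4)\Pr(\cE)\le(a+r)\E Z$. Therefore
\[
J(\pi)\ge\E Z\ge\frac{\eps/30}{1/N+2B/\kappa}.
\]
Together with Step 1, this proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:sym}
Fix $B\ge2$ and $0<\delta\le0.03/(B-1)$. For all $K>B$ and $\kappa\ge1$,
\[
\sup_{\mathcal C(K,B,\delta,\kappa)}\ \inf_{\pi}\ \frac{J(\pi)}{J^*}=\Theta\bigl(\min\{K,\kappa\}\bigr),
\]
where $\pi$ ranges over symmetric index policies and the constants depend only on $B$ and $\delta$. LQF attains this order.
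\end{theorem}
\begin{IEEEproof}
LQF is a symmetric index policy, so Lemma~\ref{lem:lqf} gives the upper bound. Lemma~\ref{lem:symlb} gives the lower bound.
\end{IEEEproof}

\section{Conclusions And Future Work}\label{sec:concl}
With two or more beams, infinite buffers and linear holding costs, the scheduler of \cite{ntk} cannot be given a constant-factor guarantee by changing its indices. In the worst case, arbitrary indices lose a factor $\Omega(K-B)$, and indices computed user by user lose an unbounded factor with $B+1$ users. For equal weights, fixed $B$ and a fixed small load margin, symmetric indices have the same worst-case order as LQF at best.

We have not proved an upper bound that matches Theorem~\ref{thm:all}. It remains open whether every instance with linear costs has an index policy within a factor $O(K)$ of the optimum. It is also open how much asymmetric indices gain at a fixed load margin. Finally, our bounds do not cover indices that are redrawn at random in each slot or that depend on packet ages, and it would be useful to know whether either kind admits a constant factor.

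\end{document}
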